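# The Decision Problem for Stable Models with One Unary Intensional Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the functional stable model semantics of Bartholomew and Lee, intensional functions can be eliminated from plain formulas, but an atom such as $f(f(x))=y$ cannot be unfolded as in classical logic. We determine how far plainness can be relaxed for first-order sentences with equality whose signature consists of one unary intensional function and predicates of arity at most one. When the permitted non-plain atoms are specified by their form, the existence of a stable model, or of a finite one, is decidable in exactly two cases: all of them are sort atoms $p(f^i(x))$, or all are synonymity atoms $f(x)=f(y)$. The two kinds together are undecidable when $p$ may be intensional, and so is each single form of nested equation. Only sort atoms can always be eliminated using auxiliary predicates of arity at most one. Finally, with nesting depth four and $f$ as the only nonlogical constant, the existence of a stable model of arbitrary cardinality is as hard as satisfiability in full second-order logic. One such sentence has a stable model if and only if the continuum hypothesis holds.

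## 1 Introduction

Answer set programming describes predicates by rules and defaults. The functional stable model semantics (FSM) of Bartholomew and Lee [2019] allows functions to be described in the same way. It is best understood for *plain* formulas, where an intensional function $f$ occurs only in atoms $f(\mathbf t)=t'$ with no intensional functions in $\mathbf t$ or $t'$. These reduce to the semantics of Ferraris, Lee and Lifschitz [2011] when each function is replaced by its graph.

Non-plain atoms behave differently. Consider the program

$$
\bot\leftarrow \mathit{not}\ f(x)=x,\qquad\quad f(f(x))=x,\qquad\quad f(y)=y\leftarrow f(x)=x. \tag{1}
$$

Its models are the identity functions. A function that disputes the stability of such a model must be an involution without fixed points. So the stable models of (1) are the identity functions on finite sets of odd size. If the second rule is unfolded into $\exists z\,(f(x)=z\land f(z)=x)$, every identity function becomes stable.

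Bartholomew and Lee [2019, Section 6.2] point out three uses of non-plain atoms: nesting terms, restricting the value of a function by a sort predicate, and declaring two values synonymous, as in [Lifschitz and Yang, 2011]. They prove that no strongly equivalent transformation makes all formulas plain. This does not tell us whether a less demanding translation exists, or whether the three uses differ in strength.

We answer both questions for signatures with one unary function and predicates of arity at most one. Classical satisfiability is decidable for these signatures [Rabin, 1969], and becomes undecidable with a second unary function or a binary predicate [Börger et al., 1997]. Any undecidability here is therefore due to the semantics. The table summarizes the results. They concern arbitrary first-order sentences, and "reducible" allows auxiliary predicates of arity at most one.

| Non-plain atoms allowed | Reducible to plain | Existence of a stable model |
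|---|---|---|
| $p(f^i(x))$, for all $i$ | yes | decidable |
| $f(x)=f(y)$ | no | decidable |
| both kinds, $p$ possibly intensional | no | undecidable |
| one form $f^i(x)=f^j(y)$ with $i\ge 2$ | no | undecidable |
| all $f^i(x)=f^j(y)$ with $i,j\le 4$ | no | equivalent to second-order satisfiability |

The counterexample of Bartholomew and Lee uses a sort atom, which turns out to be the weakest kind.

Section 2 reviews FSM, and Section 3 describes what a formula can say about a function that disputes stability. Section 4 classifies the decidable cases, Section 5 the eliminable ones, and Section 6 gives the reduction from second-order logic. Section 7 discusses related work. The proofs are in the appendix.

## 2 Review: Functional Stable Model Semantics

Formulas are built with $\bot,\land,\lor,\to,\forall,\exists$ and equality, and $\neg F$ abbreviates $F\to\bot$. Let $\mathbf c$ be a list of *intensional* predicate and function constants, and $\widehat{\mathbf c}$ a matching list of variables. We write $\widehat{\mathbf c}<\mathbf c$ if the two lists are not equal and each predicate in $\widehat{\mathbf c}$ is contained in its counterpart. The *stable models* of a sentence $F$ relative to $\mathbf c$ are the models of

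$$
\mathrm{SM}[F;\mathbf c]\;=\;F\land\neg\exists\widehat{\mathbf c}\,(\widehat{\mathbf c}<\mathbf c\land F^*).
$$

For an atomic formula $\alpha$, the formula $\alpha^*$ is $\alpha\land\widehat\alpha$, where $\widehat\alpha$ has $\widehat{\mathbf c}$ in place of $\mathbf c$. The star commutes with $\land,\lor,\forall,\exists$, and $(G\to H)^*$ is $(G^*\to H^*)\land(G\to H)$. Interpretations need not be Herbrand and may have any cardinality. We work in ZFC.

$\mathit{Choice}(\mathbf c)$ is the conjunction of the universal closures of $\alpha\lor\neg\alpha$, where $\alpha$ is $p(\mathbf x)$ or $f(\mathbf x)=y$ for $p,f$ in $\mathbf c$. We use two facts from [Bartholomew and Lee, 2019].

- **(F1)** If $\widehat{\mathbf c}<\mathbf c$, then $(\neg G)^*$ is equivalent to $\neg G$. Hence $\mathrm{SM}[F\land\neg G;\mathbf c]$ is equivalent to $\mathrm{SM}[F;\mathbf c]\land\neg G$.
- **(F2)** $\mathit{Choice}(\mathbf c)^*$ says that $p\subseteq\widehat p$ for the predicates and $f=\widehat f$ for the functions in $\mathbf c$.

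## 3 Non-Plain Atoms in Monadic Signatures

### 3.1 Forms of Atoms

A signature is *monadic* if it consists of one unary function constant $f$ and finitely many predicate constants of arity $0$ or $1$. From now on, stable models refer to monadic signatures. The list $\mathbf c$ contains $f$ and may contain any of the predicates.

We write equations with the deeper term on the left. The plain atomic formulas are $\bot$, $p$, $p(x)$, $x=y$ and $f(x)=y$. Every other one has one of the following *forms*, where the variables may coincide:

$$
S_i:\ \ p(f^i(x))\quad(i\ge1),\qquad\qquad E_{i,j}:\ \ f^i(x)=f^j(y)\quad(i\ge j\ge 0,\ i+j\ge2).
$$

The $S_i$ are the *sort* forms, $E_{1,1}$ is *synonymity*, and the $E_{i,j}$ with $i\ge2$ are the *nested equations*. For a set $A$ of forms, an *$A$-sentence* is a sentence whose non-plain atoms all have forms in $A$.

**Example 1.** Let $W$ be $\forall u\exists v\,(f(u)=v)$. This sentence is logically valid, but $W^*$ says that $\widehat f=f$. Consider the conjunction of

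$$
\forall xy\,\neg\neg(f(x)=f(y)),\qquad \forall x\exists y\,(x\ne y\land f(x)=f(y)),
$$
$$
\forall xyz\,\big(x\ne y\land y\ne z\land x\ne z\land f(x)=f(y)\land f(y)=f(z)\to W\big).
$$

The models of this $\{E_{1,1}\}$-sentence are the constant functions on at least two elements. A function $\widehat f\ne f$ disputes stability iff it takes each of its values exactly twice. So a model is stable iff its universe is finite and of odd size.

### 3.2 Tests

In $F^*$, an equation about $\widehat f$ can be observed only where the same equation holds for $f$. We now make this limitation explicit, writing $g$ for $\widehat f$.

**Definition 1.** A *probe* is an expression of one of two kinds:

- $[f^i(x)=f^j(y)]$, which stands for $f^i(x)=f^j(y)\land g^i(x)=g^j(y)$;
- $[X(f^i(x))]$, which stands for $X(g^i(x))$, where $X$ is a set variable.

An *$A$-test* is a classical first-order sentence built from atomic formulas in the signature and the set variables, probes $[f(x)=y]$, and probes whose forms are in $A$. A *witness* on an interpretation $I$ is a choice of $g$ and of the sets that makes the test true. The test *refutes* $I$ if it has a witness on $I$.

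An element $x$ is *kept* if $g(x)=f(x)$, and *changed* otherwise. Every test can say that $x$ is kept, by $\exists y\,[f(x)=y]$.

**Lemma 1.** *The following can be computed.*

*(a) From an $A$-sentence $F$ and a list $\mathbf c$: an $A$-test that refutes exactly the interpretations that are not stable models of $F$.*

*(b) From an $A$-test $\varphi$ with set variables $\mathbf X$: an $A$-sentence with additional predicate constants $w,\mathbf X$ whose stable models relative to $f,w,\mathbf X$ are the interpretations not refuted by $\varphi$, expanded by making $w$ true and the members of $\mathbf X$ universally true.*

*(c) From an $A$-test $\varphi$ without set variables: an $A$-sentence of the same signature whose stable models relative to $f$ are the interpretations on which $\varphi$ has no witness $g\ne f$.*

## 4 Deciding the Existence of Stable Models

### 4.1 Decidable Cases

**Theorem 1.** *Let $A$ consist of sort forms only, or let $A=\{E_{1,1}\}$. Given an $A$-sentence of a monadic signature and a list $\mathbf c$, it is decidable whether the sentence has a stable model, and whether it has a finite stable model. If it has a stable model, it has one that is at most countable.*

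Synonymity lets a test inspect an arbitrary partition of each set $f^{-1}(v)$. This is enough for counting, as in Example 1, but the counting stays inside one such set, where a tree automaton can handle it.

### 4.2 Undecidable Cases

The two decidable cases cannot be combined. Synonymity can say that $g$ is injective on a subset of $f^{-1}(v)$, and a sort atom can say that $g$ maps this subset into a set located elsewhere. Together they compare the sizes of the two sets. Each nested equation allows such a comparison on its own.

**Theorem 2.** *Let $A=\{E_{i,j}\}$ with $i\ge2$, or let $A=\{S_i,E_{1,1}\}$ with $i\ge1$. There are an $A$-sentence $F$ of a monadic signature, a list $\mathbf c$, and a computable sequence of plain sentences $B_n$ such that*

- *all stable models of $F\land\neg\neg B_n$ are finite, and*
- *the set of $n$ for which $F\land\neg\neg B_n$ has a stable model is undecidable.*

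*In the first case $f$ is the only nonlogical constant. In the second case the predicate in the sort atoms is intensional.*

Every set of forms is either covered by Theorem 1 or contains a set covered by Theorem 2.

**Corollary 1.** *For any set $A$ of forms, the following conditions are equivalent.*

- *The existence of a stable model is decidable for $A$-sentences of monadic signatures.*
- *The existence of a finite stable model is decidable for these sentences.*
- *$A$ consists of sort forms only, or $A=\{E_{1,1}\}$.*

## 5 Eliminating Non-Plain Atoms in Favor of Plain Atoms

**Definition 2.** Let the monadic signature of $G$ contain that of $F$, each sentence having its own list of intensional constants. We say that $G$ *represents* $F$ if the stable models of $F$ are exactly the restrictions of the stable models of $G$. It *finitely represents* $F$ if this holds for finite interpretations.

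This asks much less than strong equivalence, since $G$ may use auxiliary predicates and need not be obtained from $F$ modularly or computably.

**Theorem 3.** *In monadic signatures:*

*(a) From a sentence whose non-plain atoms are sort atoms, one can compute a plain sentence that represents it.*

*(b) The sentence in Example 1 is not finitely represented by any sentence whose non-plain atoms are sort atoms.*

*(c) No sentence $F$ from Theorem 2 is finitely represented by a sentence covered by Theorem 1.*

*Hence every $A$-sentence is represented by a plain sentence iff $A$ consists of sort forms only.*

## 6 Reducing Second-Order Logic to One Intensional Function

Since $\mathrm{SM}[F;\mathbf c]$ is a second-order sentence, the existence of stable models reduces to second-order satisfiability in every signature. A single unary function already attains this upper bound.

**Theorem 4.** *From any second-order sentence $\theta$ one can compute a sentence $F_\theta$, whose only nonlogical constant is $f$ and whose terms contain at most four occurrences of $f$, such that $F_\theta$ has a stable model relative to $f$ iff $\theta$ is satisfiable under the full semantics. Every stable model of $F_\theta$ is uncountable and larger than some model of $\theta$.*

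The difficulty is that probes compare only elements whose $f$-orbits meet after a bounded number of steps. We add a large set of *pointers* whose orbits all meet, and let $g$ use them to name the other elements. Nested equations can certify that the naming omits nothing and introduces nothing spurious. The test can then quantify over all binary relations on the named elements.

Let $\theta$ say that the universe is a complete ordered field in which every uncountable subset is equinumerous with the whole. Then we obtain the second claim below.

**Corollary 2.** *For sentences of the signature $\{f\}$, the existence of a stable model is many-one equivalent to second-order satisfiability. There is a sentence of this signature that has a stable model iff the continuum hypothesis holds.*

## 7 Comparing with Other Work

### 7.1 Relation to Intensional Predicates

The closest earlier work on the decision problem is by Zhang and Ying [2010]. They identify decidable and undecidable fragments of the semantics in which only predicates are intensional. In a monadic signature that semantics is expressed in monadic second-order logic (MSO), so Rabin's theorem applies. The same observation works for plain sentences, and we do not regard it as new.

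The construction in Lemma 1(b) combines the saturation technique of Eiter and Gottlob [1995] with the translation of Friedman [1978].

### 7.2 Relation to Cabalar Semantics

Under the semantics of Cabalar [2011], unfolding preserves stable models. On total interpretations with at least two elements, that semantics agrees with FSM on plain sentences [Bartholomew and Lee, 2013]. Cabalar et al. [2026] obtain a plain normal form for programs with such functions and aggregates.

It follows that, in monadic signatures, the existence of a total stable model in Cabalar's sense is decidable however deeply terms are nested. Theorem 4 shows how far FSM departs from this.

### 7.3 Relation to Counting in Trees

Presburger constraints on the children of a node preserve decidability on finite unordered trees [Seidl et al., 2003; Boneva and Talbot, 2005], while unrestricted cardinality comparisons destroy it [Klaedtke and Rueß, 2003; Herrmann et al., 2024]. Theorems 1 and 2 locate the forms of atoms on the two sides of this boundary.

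Our treatment of infinite trees adapts the game argument of Walukiewicz [2002], which Blumensath and Kreutzer [2005] extended to other logics with counting. Theorem 4 starts from the classical reduction of Hintikka [1955].

## 8 Conclusion

In monadic signatures, the three uses of non-plain atoms have different strengths. Sort atoms can be compiled away. Synonymity adds counting but preserves decidability. Nested equations are undecidable, and at depth four they reach full second-order logic.

Our lower bounds use arbitrary first-order sentences, and we have not classified nondisjunctive programs. We also leave open the combination of synonymity with sort atoms whose predicates must be non-intensional, and the least nesting depth for which Theorem 4 holds.

## Appendix A. Review of Results Used in the Proofs

For a finite set $\Gamma$, a *$\Gamma$-set* is a possibly empty set whose elements are colored by $\Gamma$. Its *support* is the set of colors used. A *$\Sigma$-tree* is a rooted unordered tree with labels from a finite set $\Sigma$. Every node has finite depth and may have any number of children.

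A *parity automaton* has a finite set $Q$ of states with priorities in $\mathbb N$, an initial state $q_0$, and a property $\delta(q,a)$ of $Q$-sets for each $q\in Q$ and $a\in\Sigma$. It accepts a tree if there is a *run*, that is, a coloring of the nodes by $Q$ such that

- the root has state $q_0$,
- the children of each node with state $q$ and label $a$ satisfy $\delta(q,a)$, and
- on each infinite path, the largest priority occurring infinitely often is even.

We use the following results.

- **(A1)** From an MSO sentence about $\Sigma$-trees one can compute an equivalent parity automaton in which each $\delta(q,a)$ is a first-order sentence with equality [Walukiewicz, 2002; see also Carreiro et al., 2018].
- **(A2)** In a parity game with finitely many priorities on an arbitrary graph, from each position one of the players has a positional winning strategy [Emerson and Jutla, 1991; Zielonka, 1998].
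- **(A3)** Presburger arithmetic is decidable. So is the MSO theory of the full $k$-ary tree, uniformly in $k$ [Rabin, 1969].
- **(A4)** There is a deterministic two-counter machine for which halting from the initial counter values $(n,0)$ is undecidable [Minsky, 1967].
- **(A5)** No MSO sentence of the empty signature defines, among finite sets, those of odd size [Libkin, 2004, Chapter 7].
- **(A6)** From a second-order sentence $\theta$ one can compute a sentence $\forall X\chi_0$, with $X$ unary and $\chi_0$ first-order and relational, that is satisfiable iff $\theta$ is. Each of its models contains a model of $\theta$ [Hintikka, 1955; see also Väänänen, 2001]. The construction adds elements that code tuples and relations, and uses $\forall X$ to say that every set of tuples has a code.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

(a) Take $\neg F\lor(\widehat{\mathbf c}<\mathbf c\land F^*)$, with a set variable $X_p$ for each predicate $p$. For an intensional $p$, replace $\widehat p$ by $X_p$ if $p$ is unary, and by $\exists xX_p(x)$ if it is propositional. For a non-intensional unary $p$, add the conjunct $\forall x(X_p(x)\leftrightarrow p(x))$.

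The star of an equation containing $f$ is the corresponding probe. The star of a sort atom is $p(f^i(x))\land[X_p(f^i(x))]$. The condition $g\ne f$ says that some element is changed. So the result is an $A$-test.

(b) By classical unfolding, assume that all atoms of $\varphi$ outside probes are plain. For a subformula $\psi$, obtain $\psi^\circ$ by replacing

- $\bot$ by $w$,
- every other atomic formula $\alpha$ of the original signature by $\neg\neg\alpha\lor w$,
- $X(x)$ by $X(x)\lor w$, and
- every probe $[\alpha]$ by $\alpha\lor w$.

The required sentence is

$$
\neg\neg\Big(w\land\bigwedge_{X\in\mathbf X}\forall xX(x)\Big)\ \land\ (w\to\mathit{Choice}(f,\mathbf X))\ \land\ \varphi^\circ .
$$

When $w$ is true, every $\psi^\circ$ is true under every assignment. So the models are the interpretations that satisfy the first conjunct. Fix one of them.

If $\widehat w$ is true, the star of the second conjunct contradicts $\widehat{\mathbf c}<\mathbf c$, by (F2). If $\widehat w$ is false, then $\widehat{\mathbf c}<\mathbf c$ holds for all $g$ and $\widehat{\mathbf X}$, and so do the stars of the first two conjuncts.

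In the latter case $(\psi^\circ)^*$ is equivalent to $\psi(g,\widehat{\mathbf X})$, by induction on $\psi$. For atomic formulas, use (F1) and the fact that each $X$ is universally true. For an implication, the extra conjunct in the definition of the star has the form $\psi^\circ$ and is therefore true. The other cases are immediate. Thus the model is stable iff $\varphi$ has no witness.

(c) Take $\varphi^\circ$ with the sentence $W$ of Example 1 in place of $w$. Since $W$ is always true, and $W^*$ is false when $g\ne f$, the same induction applies. ∎

### B.2 Proof of Theorem 1

**Lemma 2.** *If $A$ consists of sort forms, then from an $A$-test one can compute a test without probes that refutes the same interpretations.*

*Proof.* Let $d$ bound the depth of the probes. Introduce a set variable $K$ and, for each set variable $X=X^0$, set variables $X^1,\dots,X^d$. Replace $[f(x)=y]$ by $f(x)=y\land K(x)$, replace $[X(f^i(x))]$ by $X^i(x)$, and add the conjunct

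$$
\forall x\exists z\Big((z=f(x)\leftrightarrow K(x))\land\bigwedge_{X,\ i<d}(X^{i+1}(x)\leftrightarrow X^i(z))\Big).
$$

Given $g$, this holds when $K$ is the set of kept elements and $X^i=\{x: g^i(x)\in X\}$. Conversely, if it holds and $g(x)$ is chosen to be such a $z$, then $K$ and the $X^i$ are exactly these sets, by induction on $i$. ∎

Next consider an interpretation with universe $U$. A function $g$ induces a pair $(K,\approx)$, where $K$ is the set of kept elements and $x\approx y$ means $[f(x)=f(y)]$. An $\{E_{1,1}\}$-test refers to $g$ only through this pair.

Call a pair *coherent* if $\approx$ is an equivalence relation that refines $f(x)=f(y)$, and each set $K\cap f^{-1}(v)$ is empty or a single class. Call it *exceptional* if $f$ is constant, $K$ is empty, and $\approx$ is equality.

**Lemma 3.** *If $U$ is infinite, the induced pairs are the coherent ones. If $U$ is finite, they are the coherent ones that are not exceptional.*

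*Proof.* Induced pairs are coherent. A coherent pair is induced iff, for each $v$, the classes in $f^{-1}(v)\setminus K$ can be mapped injectively into $U\setminus\{v\}$. There are at most $|U|$ such classes. So this fails iff $U$ is finite and there are exactly $|U|$ of them, which is the exceptional case. ∎

A *partition property* of $\Gamma$-sets says that some further unary predicates and some equivalence relation make a given first-order sentence true.

**Lemma 4.** *Given a partition property $\Pi$ and $\Delta\subseteq\Gamma$, it is decidable whether some $\Gamma$-set with support $\Delta$ lacks $\Pi$. If one does, then a finite one does.*

*Proof.* Let $r\ge1$ bound the quantifier rank, and refine the colors by the further predicates. The *type* $\tau$ of an equivalence class is its vector of color counts, truncated at $r$. Let $n_\tau$ be the number of classes of type $\tau$, also truncated at $r$. By the $r$-round Ehrenfeucht–Fraïssé game, the truth of the sentence depends only on $(n_\tau)_\tau$. It can be computed on the smallest structure with these numbers.

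The vectors of color counts of the structures with given numbers $n_\tau$ are exactly the vectors

$$
a+\sum_j\kappa_jb_j\qquad(\kappa_j\text{ arbitrary cardinals}). \tag{2}
$$

Here $a=\sum_\tau n_\tau\tau$, and the $b_j$ are of two kinds:

- the types $\tau$ with $n_\tau=r$, which account for additional classes;
- the unit vectors of the colors $\gamma$ such that $\tau(\gamma)=r$ for some $\tau$ with $n_\tau>0$, which account for additional elements within classes.

Forgetting the further predicates adds coordinates together. So the count vectors of the $\Gamma$-sets with $\Pi$ form a computable finite union $L$ of sets (2), with $a,b_j\in\mathbb N^\Gamma$ and $b_j\ne0$. The finite vectors in $L$ are definable in Presburger arithmetic. By (A3), it remains only to prove the second claim.

Let $x\notin L$, and let $\mu_1<\dots<\mu_k$ be the infinite values among its coordinates, where $k\ge1$. Choose an integer $B$ larger than all finite coordinates of $x$ and all coordinates of the vectors $a+\sum_jb_j$, and choose $N>B^2$. Obtain $y$ from $x$ by replacing each $\mu_s$ by $N^s$. Then $y$ is finite and has the same support.

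Suppose that $y\in L$, say $y=a+\sum_jm_jb_j$. Put $\kappa_j=m_j$ if $m_j\le B$. Otherwise put $\kappa_j=\mu_s$ for the least $s\ge1$ with $m_j\le N^s$.

- In a coordinate where $x$ is finite, only coefficients $m_j\le B$ contribute.
- In a coordinate where $x$ is $\mu_s$, all contributing coefficients are at most $N^s$. One of them is at least $N^s/B>\max(B,N^{s-1})$, and it becomes $\mu_s$.

Hence $x=a+\sum_j\kappa_jb_j\in L$, a contradiction. ∎

A *grouping* of a tree is an equivalence relation $\sim$ on its non-root nodes that relates only siblings. Let $\psi$ be an MSO sentence that may mention $\sim$. A tree *avoids* $\psi$ if none of its groupings satisfies $\psi$.

**Lemma 5.** *It is decidable whether some $\Sigma$-tree avoids $\psi$, and whether some finite $\Sigma$-tree does. If some tree avoids $\psi$, then a finitely branching one does.*

*Proof.* **Step 1: an automaton.** Given a grouping, insert a node with a new label $\#$ between each class and its parent. Then $\psi$ becomes an MSO sentence about the enlarged tree, and (A1) gives an automaton for it with transition conditions $\delta_0$.

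Define an automaton $\mathcal A$ on the original tree. Its state at a node is a pair, consisting of the state of the inserted parent and the node's own state. The priority of a pair is the larger of the two priorities, and the initial state is the old one repeated. At a node with label $a$ and own state $q$, the transition condition says that the children can be partitioned so that

- the first component is constant on each class,
- the classes, colored by this component, satisfy $\delta_0(q,a)$, and
- each class with first component $q'$, colored by second components, satisfies $\delta_0(q',\#)$.

This is a partition property. Partitions at different nodes are independent, so $\mathcal A$ rejects exactly the trees that avoid $\psi$. From now on $Q,q_0,\delta$ refer to $\mathcal A$.

**Step 2: certificates of rejection.** A *certificate* assigns a relation $R_v\subseteq Q\times Q$ to each node $v$, subject to three conditions.

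1. The relation at the root is $\{(q_0,q_0)\}$.
2. If $v$ has label $a$, the state $q$ is in the range of $R_v$, and a coloring $c$ of the children of $v$ satisfies $\delta(q,a)$, then $(q,c(u))\in R_u$ for some child $u$.
3. There is no infinite path $v_0,v_1,\dots$ from the root with states $q_0,q_1,\dots$ that satisfy the parity condition and have $(q_n,q_{n+1})\in R_{v_{n+1}}$ for all $n$.

A tree with a certificate is rejected. Indeed, given a run, conditions 1 and 2 yield an infinite path whose states violate condition 3.

Conversely, consider the following parity game on a rejected tree. At position $(v,q)$, the first player chooses a coloring $c$ of the children that satisfies the transition condition. The second player chooses a child $u$, and play continues at $(u,c(u))$. A player who cannot move loses. The first player wins an infinite play if its states satisfy the parity condition.

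A winning strategy for the first player from the root and $q_0$ would give a run. So, by (A2), the second player has a positional winning strategy. For a child $u$ of $v$, let $R_u$ contain $(q,q')$ if some play following this strategy passes from $(v,q)$ to $(u,q')$. Condition 2 holds because the strategy answers every legal move at a reachable position. Condition 3 holds because, by positionality, any sequence of such steps from the root is itself a play following the strategy.

**Step 3: removing multiplicities.** Regard a tree with a certificate as a $\Gamma$-tree, where $\Gamma=\Sigma\times2^{Q\times Q}$. At a node with label $\gamma\in\Gamma$, condition 2 says that the $\Gamma$-set of children lacks a certain partition property. By Lemma 4 we can compute the family $\mathcal F_\gamma$ of the supports of such $\Gamma$-sets, and each of these supports is realized by a finite one.

A *skeleton* is a $\Gamma$-tree satisfying conditions 1 and 3 in which the children of each node with label $\gamma$ have distinct labels that form a member of $\mathcal F_\gamma$.

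A tree with a certificate yields a skeleton if we retain one child of each label, starting from the root. A skeleton yields a finitely branching tree with a certificate if, starting from the root, we duplicate children and their subtrees to reach the finite multiplicities given by Lemma 4. Both operations preserve finiteness. Both preserve condition 3, since neither creates a new sequence of labels along a path.

A skeleton is given by its root label and a prefix-closed set of words over $\Gamma$. The existence of a skeleton is thus an MSO statement about the full $|\Gamma|$-ary tree. So is the existence of a finite skeleton, that is, one without an infinite path. Both are decidable by (A3). ∎

**Proof of Theorem 1.** By Lemmas 1(a) and 2, we may start from an $\{E_{1,1}\}$-test $\varphi$ and ask for an interpretation that it does not refute.

We code interpretations by trees. The root carries the values of the propositional constants. The other nodes are the elements, and carry the unary predicates. Some of them are marked as *ray* nodes. In a *code*,

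- the root has at least one child, and all its children are ray nodes;
- every other ray node has a ray node as its parent;
- each ray node has at most one ray child.

The function $f$ sends a non-ray element to its parent. It sends a ray node to its ray child if there is one, and otherwise to the first node of its ray. Being a code is MSO-definable, and so is $f$.

Every interpretation has a code. Choose an element in each connected component of the graph of $f$, on the cycle if there is one, and take its forward orbit as the ray.

The set $f^{-1}(v)$ consists of the non-ray children of $v$ and at most one ray node. So every equivalence relation $\approx$ refining $f(x)=f(y)$ is defined, by a fixed MSO formula, from a grouping and a set $M$. The grouping gives $\approx$ on non-ray nodes, and $M$ consists of the non-ray nodes that are equivalent to a ray node.

Let $\psi_1$ say that either the tree is not a code, or there are sets $M,K,\mathbf X$ such that $(K,\approx)$ is coherent and $\varphi$ holds. Let $\psi_2$ require in addition that $(K,\approx)$ is not exceptional. By Lemma 3, the finite trees that avoid $\psi_2$ are the codes of the unrefuted finite interpretations. The infinite trees that avoid $\psi_1$ are the codes of the unrefuted infinite ones. A finite tree that avoids $\psi_1$ also avoids $\psi_2$.

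Thus a finite stable model exists iff some finite tree avoids $\psi_2$. A stable model exists iff this holds or some tree avoids $\psi_1$. Lemma 5 decides both conditions and provides a model that is at most countable. ∎

### B.3 Proof of Theorem 2

In the remaining proofs, $u$ is a *child* of $v$ if $f(u)=v$ and $u\ne v$. A *leg of length $\ell$ at $v$* is a sequence $z_1,\dots,z_\ell$ in which $z_1$ is a child of $v$, each $z_{a+1}$ is the only child of $z_a$, and $z_\ell$ has no children. Its *top* is $z_1$ and its *tip* is $z_\ell$. If $x$ is a top, then $x_a$ denotes the $a$-th element of its leg.

Fix the machine of (A4), with states $0,\dots,m$, where $0$ is initial and $m$ is halting. Each step depends on the state and on which counters are zero. It changes each counter by $-1$, $0$ or $1$, and never decrements a zero counter.

A *spine node* is an element with at least two legs of length $1$. It has *state* $q$ if it has exactly $q+2$ such legs. For $k=1,2$, its *$k$-th counter* is the set of tops of its legs of length $i+k$. Let $B_n$ be a plain first-order sentence that says the following.

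1. The spine nodes are closed under $f$ and include exactly one fixed point $s_0$. Each has a state in $\{0,\dots,m\}$, and exactly one, $e$, has state $m$.
2. Every other element lies on a leg of length $1$, $i+1$ or $i+2$ at a spine node.
3. The node $s_0$ has state $0$ and counters of sizes $n$ and $0$.
4. For each spine node $s\ne s_0$, the node $f(s)$ is not halting. The state of $s$ is the next state prescribed by the state of $f(s)$ and the emptiness of its counters.

**Lemma 6.** *For $\ell\in\{i+1,i+2\}$ there is a formula $\mathrm{Le}(X,Y)$, using only the probes of an $A$-test, with the following property. In a model of $B_n$, let $X$ and $Y$ be sets of tops of legs of length $\ell$ at spine nodes $s$ and $s'$, respectively, where one of $s,s'$ is a child of the other.*

- *If some $g$ satisfies $\mathrm{Le}(X,Y)$, then $|X|\le|Y|$.*
- *If $|X|\le|Y|$, then some $g\ne f$ satisfies $\mathrm{Le}(X,Y)$.*

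*Proof.* The formula says that $X$ is empty or the condition given below holds. We may thus assume $X\ne\emptyset$. In each case, $h:X\to Y$ denotes a given injection.

**Case 1: $A=\{E_{i,j}\}$ with $j\ge1$.** Say that $x\in X$ and $y\in Y$ are *linked* if

$$
[f^i(x_{i-1})=f^j(y_j)]\ \lor\ [f^i(y_{i-1})=f^j(x_j)].
$$

The condition says that each $x\in X$ is linked to some $y\in Y$, and no $y$ is linked to two members of $X$. This implies $|X|\le|Y|$.

Conversely, let $g$ send all elements of the legs of $x$ and $h(x)$ to $x$, for each $x\in X$. Let it send the elements of every other leg of $Y$ to that leg's top, and keep everything else. Since $i,j\ge1$, the equation about $g$ in either probe holds iff $y=h(x)$. The equation about $f$ holds in the first probe if $s$ is a child of $s'$, and in the second otherwise. So $x$ is linked exactly to $h(x)$.

**Case 2: $A=\{E_{i,0}\}$.** Let $C$ be the set of tips of the legs of $X\cup Y$. The condition says that all elements outside $C$ are kept and that, for each $x\in X$, the tip $x_\ell$ is changed and $\exists y\,[f^i(x_\ell)=y]$.

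Given $h$, put $g(x_\ell)=h(x)_\ell$ and $g(h(x)_\ell)=x_{\ell-2}$, and keep everything else. Since $i\ge2$, the condition holds.

Conversely, suppose that it holds. Tips are not values of $f$, so $g$ maps the complement of $C$ into itself. For $x\in X$ we have $g^i(x_\ell)=x_{\ell-i}\notin C$. Let $u=g^a(x_\ell)$, with $a<i$, be the last member of $C$ on this orbit. Then $f^{i-a-1}(g(u))=x_{\ell-i}$, which forces $g(u)=x_{\ell-a-1}$.

Since $x_\ell$ is changed, $a\ne0$. So $g$ maps every tip of $X$ into $C$. As $g(u)\notin C$, the element $u$ must be a tip of $Y$. It determines $x$, because $g(u)$ lies on the leg of $x$. Hence $|X|\le|Y|$.

**Case 3: $A=\{S_i,E_{1,1}\}$.** The condition says that all elements outside $X$ are kept, that $\neg[f(x)=f(x')]$ for distinct $x,x'\in X$, and that $[Y(f^i(x))]$ for all $x\in X$. Since $f$ is constant on $X$, the second part says that $g$ is injective on $X$.

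Given $h$, put $g(x)=h(x)_i$ for $x\in X$ and keep everything else. Then $g^i(x)=h(x)$, and the condition holds.

Conversely, suppose that it holds. All positive $g$-iterates of a member of $Y$ are spine nodes. If $x\in X$ and $x'=g^a(x)\in X$ with $a\ge1$, then $g^i(x')=g^a(g^i(x))$ would be both a spine node and a member of $Y$. So the orbit of $x$ never returns to $X$, and $g^i(x)=f^{i-1}(g(x))$. Therefore $g(x)=y_i$ for some $y\in Y$, and injectivity gives $|X|\le|Y|$. ∎

**Proof of Theorem 2.** Let the test $\varphi_1$ say that the changed elements form a nonempty set $C$ of spine nodes, that $e\notin C$, and that $C$ contains every spine node whose image under $f$ is in $C$.

Such a set is disjoint from the forward orbit of $e$. Conversely, if there are spine nodes outside this orbit, they form such a set, and some $g$ changes exactly these nodes. Thus, on a model of $B_n$, the test $\varphi_1$ has no witness iff the spine is the orbit of $e$. As the spine contains a fixed point, it is then a finite path $s_0,\dots,s_T=e$ with $f(s_{t+1})=s_t$.

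For a spine node $s\ne s_0$ and $k\in\{1,2\}$, let $Z$ and $Z'$ be the $k$-th counters of $f(s)$ and $s$. Let $\varepsilon\in\{-1,0,1\}$ be the change prescribed at $f(s)$. The test $\varphi_2$ says that, for some such $s$ and $k$,

- $\mathrm{Le}(Z,Y)$ holds for a set $Y$ obtained by removing exactly $1+\varepsilon$ elements from $Z'$, or
- $\mathrm{Le}(Z',Y)$ holds for a set $Y$ obtained by removing exactly $1-\varepsilon$ elements from $Z$.

All these sets are first-order definable from $s$ and at most two further elements. So no set variables are needed in Cases 1 and 2. In Case 3, $Y$ is a set variable that is required to equal the defined set.

When $Z$ is finite, Lemma 6 shows that neither alternative has a witness iff $|Z'|=|Z|+\varepsilon$. This remains true if only witnesses $g\ne f$ are allowed. By induction along the spine, the models of $B_n$ on which $\varphi_1\lor\varphi_2$ has no witness are exactly the codes of a halting computation from $(n,0)$. They are finite.

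Obtain $F$ from $\varphi_1\lor\varphi_2$ by Lemma 1(c) in Cases 1 and 2, and by Lemma 1(b) in Case 3. The theorem follows from (F1) and (A4). ∎

### B.4 Proof of Theorem 3

(a) Apply Lemma 1(a), Lemma 2 and Lemma 1(b), in this order.

(b) Suppose that $G$ is such a representation. By Lemmas 1(a) and 2, its stable models are MSO-definable. So are their restrictions to $\{f\}$, because the auxiliary predicates have arity at most one. A constant function is determined by one element. Quantifying over that element gives an MSO sentence of the empty signature that, among finite sets with at least two elements, holds exactly in those of odd size. This contradicts (A5).

(c) Suppose that $G$ is such a representation. By (F1), $G\land\neg\neg B_n$ has a finite stable model iff $F\land\neg\neg B_n$ has one. Since $B_n$ is plain, Theorem 1 decides the former question, contrary to Theorem 2. ∎

### B.5 Proof of Theorem 4

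Let $\iota$ be the infinity axiom saying that $f$ maps the extent of a unary predicate $N$ injectively onto a proper subset of itself.

**Lemma 7.** *From $\theta$ one can compute a first-order sentence $\chi$ in $f$, unary predicates and one binary predicate $R$ such that $\iota\land\forall R\,\chi$ is satisfiable iff $\theta$ is. Each of its models is at least as large as some model of $\theta$.*

*Proof.* Take $\forall X\chi_0$ from (A6). We use unary predicates $\mathit{El},\mathit{Pos}_1,\mathit{Pos}_2,\dots$, and $T_Q$ for each predicate $Q$ in the signature of $\forall X\chi_0$.

If the child relation is well founded, each element has an ordinal rank. When $\mathit{El}$ is nonempty, we then obtain a structure $\mathcal M$ whose universe is the set of ranks of members of $\mathit{El}$. A tuple $(\alpha_1,\dots,\alpha_k)$ belongs to $Q$ if some member of $T_Q$ has, for each $a\le k$, a child in $\mathit{Pos}_a$ of rank $\alpha_a$.

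By well-founded induction, $\mathrm{rank}(u)\le\mathrm{rank}(v)$ is the unique relation $u\preceq v$ satisfying

$$
u\preceq v\ \leftrightarrow\ \text{for each child $u'$ of $u$ there is a child $v'$ of $v$ with } u'\preceq v'. \tag{3}
$$

Read $X(u)$ as $R(u,u)$, and $u\preceq v$ as $u=v\lor R(u,v)$. As $R$ varies, these range independently over all sets and all reflexive relations. Let $\chi$ say that

- $\mathit{El}$ is nonempty;
- if $X$ is nonempty, some member of $X$ has no child in $X$;
- if (3) holds for all $u,v$, then $\mathcal M$ satisfies $\chi_0$, with $X$ standing for the elements of $\mathcal M$ that are ranks of members of $X$.

The last clause is first-order, since equality of ranks is expressed by $u\preceq v\land v\preceq u$. Thus $\forall R\,\chi$ holds iff the child relation is well founded, $\mathit{El}$ is nonempty, and $\mathcal M\models\forall X\chi_0$. This proves one direction and the claim about size.

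Conversely, take a model of $\forall X\chi_0$ whose universe is an ordinal $\lambda$. For each $\alpha<\lambda$, take a well-founded tree of rank $\alpha$ and put its root in $\mathit{El}$. For each tuple $(\alpha_1,\dots,\alpha_k)$ in a relation $Q$, take a tree whose root is in $T_Q$ and has exactly $k$ children, the $a$-th of them in $\mathit{Pos}_a$ and of rank $\alpha_a$. Let $f$ fix the roots and send all other nodes to their parents. Finally, add a disjoint copy $N$ of the natural numbers with the successor function. The result satisfies $\iota\land\forall R\,\chi$. ∎

Number the combinations of truth values of the unary predicates in $\iota$ and $\chi$ as $1,\dots,m$. A *frame* is an interpretation of $\{f\}$ whose universe is the disjoint union of the following parts.

- A set $D$ that is closed under $f$.
- At each $d\in D$, between $1$ and $m$ legs of length $4$. Their number specifies the unary predicates at $d$. This makes $D$ a structure $\mathcal D$, which must satisfy $\iota$.
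- A fixed point $r$, a nonempty set of children of $r$ called *cells*, and three children of each cell, called *pointers*.

In a frame, the only childless elements are the listed tips and the pointers, and every pointer has siblings. So the listed legs are the only legs of length $4$, and $D$ is the set of elements that carry such a leg. The element $r$ is the only fixed point outside $D$. Hence all parts are first-order definable, and a plain sentence $\mathit{Frame}$ says that the parts so defined form a frame. Below, legs, tops and tips refer to the listed legs.

Let $P$ be the set of pointers. We have $f^a(u)=r$ for all $u\in P$ and $a\ge2$. So, for $u,v\in P$ and $a,b\in\{2,3,4\}$, probes express both $g^a(u)=g^b(v)$ and $g^a(u)=r$.

**Lemma 8.** *Let $\varphi_1$ say that all elements outside $P$ are kept, $g^2$ is injective on $P$, the sets $g^2(P)$ and $g^4(P)$ are disjoint, and $r\notin g^3(P)$. On a frame, $\varphi_1$ has a witness iff $|P|\le|D|$.*

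*Proof.* If $|P|\le|D|$, send the pointers injectively to second elements of legs. Then $g^2$ sends them injectively to tops, and $g^3(P)$ and $g^4(P)$ lie in $D$.

Conversely, let $g$ be a witness and $u\in P$. The element $g^2(u)$ is not a pointer, since otherwise $g^4(u)\in g^2(P)$. It is not a cell or $r$, since otherwise $g^3(u)=r$. So $g^2$ injects $P$ into the union of $D$ and the legs. This union has size $|D|$, because $D$ is infinite. ∎

Call $g$ *admissible* if

1. all elements other than pointers and tips are kept;
2. each tip $z_4$ is changed, and $g^2(z_4)=z_2$;
3. $g^4(P)\subseteq g^3(P)$, and $g^3(P)$ is disjoint from $g^2(P)\cup\{r\}$.

A test can express these conditions, using $\exists y\,[f^2(z_4)=y]$ for the equation in the second.

**Lemma 9.** *If $g$ is admissible, then $g^2(P)$ is the set of all tops and $g^3(P)=D$.*

*Proof.* Take a leg $z_1,\dots,z_4$ and put $u=g(z_4)$. Then $u\ne z_3$ and $g(u)=z_2$. As $z_3$ is the only $f$-preimage of $z_2$, the element $u$ is changed. Since $g^2(u)=z_1$ is a top, condition 2 shows that $u$ is not a tip. So $u$ is a pointer. It follows that $g^2(P)$ contains all tops and $g^3(P)$ contains $D$.

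Every element outside $D$ reaches $g^2(P)\cup\{r\}$ after finitely many applications of $g$: pointers reach $g^2(P)$, elements of legs reach tops, and the remaining elements reach $r$. By condition 3, $g^3(P)$ is closed under $g$ and disjoint from that set. Hence $g^3(P)=D$.

Finally, let $t\in g^2(P)$. Then $t\notin D$ and $g(t)\in D$, so $t$ is a top or a pointer. If it were a pointer, then $g^2(t)$ would belong to both $g^2(P)$ and $D$, contrary to condition 3. ∎

**Proof of Theorem 4.** For an admissible $g$, say that a pointer $u$ *names* $g^3(u)$. By Lemma 9, the named elements are exactly the members of $D$. If $u$ names $d$ and $v$ names $d'$, then

- $d=d'$ iff $g^3(u)=g^3(v)$;
- $f(d)=d'$ iff $g^4(u)=g^3(v)$;
- the number of legs at $d$ is the number of values that $g^2$ takes on the pointers naming $d$.

Let $R_g$ consist of the pairs $(d,d')$ such that the three pointers of some cell name $d,d,d'$ in some order. By quantifying over pointers, a test can express every first-order statement about $(\mathcal D,R_g)$. Let $\varphi_2$ say that $g$ is admissible and $(\mathcal D,R_g)\models\neg\chi$.

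Suppose that $|P|>|D|$. Then there are more cells than legs and pairs from $D$, and every $R\subseteq D^2$ equals $R_g$ for an admissible $g$, constructed as follows.

- Give each pair $(d,d')\in R$ its own cell. Send the pointers of this cell to second elements of legs at $d$, $d$ and $d'$.
- Send the pointers of each remaining cell to second elements of legs at three distinct members of $D$. Do this so that the second element of every leg is hit.
- Send each tip $z_4$ to a pointer that is sent to $z_2$, and keep all other elements.

So on such a frame, $\varphi_2$ has no witness iff $\mathcal D\models\forall R\,\chi$.

The test $\varphi_1\lor\varphi_2$ has no set variables, and its terms have depth at most four. On a frame, all its witnesses differ from $f$, because they satisfy $r\notin g^3(P)$. Let $F_\theta$ be the conjunction of $\neg\neg\mathit{Frame}$ with the sentence that Lemma 1(c) gives for this test.

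By (F1) and Lemma 8, the stable models of $F_\theta$ are exactly the frames with $|P|>|D|$ and $\mathcal D\models\forall R\,\chi$. They are uncountable, since $D$ is infinite. Every model of $\iota$ is the structure $\mathcal D$ of some frame with $|P|>|D|$. The theorem now follows from Lemma 7. ∎
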